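# Optimal Fusion of Data Partitioned Particle Estimates: Effective Sample Sizes Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a method for fusing $M$ sets of $N$ independent particles, each set drawn from a posterior conditioned on one part of the data. Its mean square error is at most a universal constant divided by the sum of the effective sample sizes of the sets. The bound holds for every model and for all $M$ and $N$. It needs no bounds on the likelihoods, no overlap condition, and no knowledge of normalizing constants or effective sample sizes. We prove a matching lower bound, and show that no method can adapt to a moment of the weights below the second. In the setting of the convergence theorem for cross-pollination, the method replaces a constant of order $\sqrt M\kappa^{-2M}$ by one of the optimal order $1+\kappa^{-M}/\sqrt M$.

## 1. Introduction

When observations are divided among sensors, each sensor can summarize its share by a set of particles. These summaries must then be combined into one approximation of the full posterior $\pi$. Available approaches include diffusion-based fusion [7] and importance sampling with the local posteriors as proposals [5, 18].

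Miller, Schneider, Corcoran and Bernstein [18] study *cross-pollination*, which weights each particle by the likelihood of the data its own sensor has not seen. They measure error by
$$d(\mu,\nu)=\sup_{\|f\|_\infty\le1}\big(\mathbb E|\mu(f)-\nu(f)|^2\big)^{1/2}.$$
Their theorem assumes that every likelihood satisfies $\kappa\le g_j\le\kappa^{-1}$ and concludes that $d(\pi^N,\pi)\le C_M/\sqrt N$. The proof gives $C_M$ of order $\sqrt M\kappa^{-2M}$.

More is known for a single sensor. Let $\rho_j$ be one plus the $\chi^2$ divergence of $\pi$ from the $j$th local posterior. Agapiou et al. [1] show that $N$ reweighted independent draws satisfy $d^2\le4\rho_j/N$, so $N/\rho_j$ is the effective sample size of sensor $j$. An average over sensors, however, can be spoiled by the poor ones. They cannot simply be screened out, because sample diagnostics can badly underestimate $\rho_j$ [3, 6].

We introduce *relay cross-pollination* and prove that its output $\hat\pi$ satisfies
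$$d(\hat\pi,\pi)\le 82\Big(\sum_{j=1}^M\frac N{\rho_j}\Big)^{-1/2}\tag{1.1}$$
for independent draws from the local posteriors (Theorem A.5). There is no logarithmic factor and no minimum sample size. Some $\rho_j$ may be infinite, and every individual effective sample size may be far below one.

For the resampled input considered in [18], under the same hypothesis on the likelihoods, we obtain $C_M=1+340\,\kappa^{-M}/\sqrt M$ (Theorem A.6). Both bounds on $\hat\pi$ are optimal up to universal factors (Theorem A.7). Section 3.3 shows that the standard pooling rules satisfy no bound of the form (1.1).

## 2. Method

### 2.1. Objective, Set-Up, and Requirements

Let $P$ be a prior on a measurable space $\Theta$, and let $g_1,\dots,g_M:\Theta\to[0,\infty)$ be the likelihoods of conditionally independent parts of the data. Write
$$G=\prod_k g_k,\qquad G_{-j}=\prod_{k\ne j}g_k,\qquad \Theta_+=\{G>0\}.$$
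We require only that the posteriors exist, meaning that $Z_j=P(g_j)$ and $Z=P(G)$ lie in $(0,\infty)$. Set
$$\pi_{j,0}=\frac{g_jP}{Z_j},\qquad \pi=\frac{GP}{Z},\qquad w_j=\frac{d\pi}{d\pi_{j,0}}=\frac{Z_j}{Z}G_{-j}\mathbf 1_{\Theta_+},\qquad \rho_j=\pi(w_j)\in[1,\infty].$$

The sensors act independently and supply one of two kinds of input.

* **Direct input.** Sensor $j$ supplies $N$ independent draws from $\pi_{j,0}$.
* **Resampled input.** As in the theorem of [18], sensor $j$ draws $N$ points from $P$ and resamples them $N$ times multinomially with weights $g_j$. We ask it also to report two by-products: the ancestor labels and the sum $T_j$ of the weights. If $T_j=0$ it sends no particles. For this input we need a known finite bound $\bar g_j\ge\sup g_j$.

The prior is accessed only through the input.

### 2.2. Measure Theoretic Description of Method

We describe the method for independent particles $\theta_1,\dots,\theta_n$ with laws $q_1,\dots,q_n$. We assume $\pi=w_aq_a$, where $w_a$ is finite and positive on $\Theta_+$ and zero elsewhere, and that a positive multiple $v_a$ of $w_a$ can be evaluated. Put
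$$\rho_a=\pi(w_a),\qquad \varepsilon_a=1/\rho_a\in[0,1],\qquad \mathcal E(I)=\sum_{a\in I}\varepsilon_a,\qquad \mathcal E=\sum_{a=1}^n\varepsilon_a .$$
With direct input, a particle from sensor $j$ has $v_a=G_{-j}\mathbf 1_{\Theta_+}$, which is the weight used in [18], and $\mathcal E=\sum_jN/\rho_j$.

**Runs.** A *run* starts at a point of $\Theta_+$ and passes once through a list of distinct indices. At index $a$, the current state $x$ is replaced by $\theta_a$ if
$$U_a\le v_a(\theta_a)/v_a(x),$$
where the $U_a$ are independent and uniform on $(0,1)$. We then say that the run *accepts* $a$. This is an independence Metropolis–Hastings step [22]. Averaged over $(\theta_a,U_a)$, its accepted moves have the kernel
$$\frac{\pi(dy)}{\max\{w_a(x),w_a(y)\}}.\tag{2.1}$$
Each step is therefore $\pi$-reversible, and a run from an independent draw of $\pi$ has law $\pi$ at every step.

No such draw is available, and a badly started run may stay trapped in a region of negligible posterior mass. The next stage finds a starting point.

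**Anchoring.** Assign each index independently and uniformly to one of four lists $I_1,J_1,I_2,J_2$, each kept in increasing order. Draw the uniforms for $J_1\cup J_2$ once and freeze them. For $i=1,2$ and $x\in\Theta_+$, define:

* $\ell_i(x)$, the last index accepted by the run from $x$ along $J_i$ with the frozen uniforms, or $\partial$ if none is accepted;
* $\Phi_i(x,\cdot)$, the law, given the particles, of the endpoint of a run from $x$ along $I_i$ with fresh uniforms;
* $K_i(x,b)=\Phi_i(x,\{\ell_i=b\})$, for $b\in J_i^+=\{b\in J_i:\theta_b\in\Theta_+\}$.

Call $c\in J_2^+$ an *anchor* if
$$K_1(\theta_c,b)\le2K_2(\theta_b,c)\quad\text{for every }b\in J_1^+.\tag{2.2}$$
The idea is that a trap entered with probability $p$ has weights $w_a$ of size at most about $\rho_a/p$. It is then left with probability at least of order $\min\{1,\mathcal Ep\}$. Comparing the two directions exposes the trap even when both probabilities are tiny. Lemma A.3 gives the rigorous statement we need.

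**Pooling.** Suppose there is a unique anchor $c$. Start at $Y_0=\theta_c$ and run through $I_1\cup J_1\cup I_2$ in uniformly random order, with fresh uniforms. From the states $Y_0,\dots,Y_m$ form
$$\hat\pi=\frac1{2m}\sum_{k=1}^m(\delta_{Y_{k-1}}+\delta_{Y_k}),\tag{2.3}$$
read as $\delta_{Y_0}$ if $m=0$. If there is no unique anchor, let $\hat\pi$ be any probability measure. Finally, $\pi^N$ is the empirical measure of $N$ independent draws from $\hat\pi$.

**Thinning.** Resampled particles are dependent, so we thin them first. Put $\lambda_j=g_j/(3\bar g_j)$. Give the $N$ particles of sensor $j$, in random order, times $t_1<\dots<t_N$ whose gaps, starting from $0$, are independent exponentials of rate $T_j/(3\bar g_j)$. Let $\tau_j=\min\{1,t_N\}$. Among the particles with time at most $\tau_j$, keep those whose ancestor label occurs exactly once, and give them
$$v_a=G_{-j}\,e^{\tau_j\lambda_j}\mathbf 1_{\Theta_+}.\tag{2.4}$$
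Anchoring and pooling are then applied to the kept particles.

### 2.3. Relation to Multiple Importance Sampling

If the $w_a$ and $\rho_a$ were known, self-normalizing the weights $w_a(\theta_a)/\rho_a$ would give $d^2\le4/\mathcal E$ by the argument of [1]. Mixture weights [10, 19, 25] do not need the $\rho_a$, but do need the normalizing constants. The content of (1.1) is that neither is needed.

The closest earlier methods are the following.

* Gramacy, Samworth and King [12] weight self-normalized estimators by their *empirical* effective sample sizes and show that these essentially add. That is a statement about the diagnostic rather than the error.
* Vardi's maximum likelihood estimator [11, 24], also known as MBAR [21], estimates the normalizing constants and is asymptotically efficient for a fixed model. Micaletto [17] proves finite-sample bounds for these estimated constants. They require the number of draws to exceed a multiple of $M$ times the largest effective resistance of the overlap graph. No such condition appears in (1.1).

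Several of our tools are classical. Shared randomness is used to merge chains in [20], and for independence samplers in [8, 9]. Polynomial convergence for one proposal with unbounded weights is studied in [2, 9]. Lemma A.4 uses the forward–backward martingale idea of Lyons and Zheng [16]. The thinning step uses a Poisson embedding akin to the latent variable of [13]. To our knowledge, the test (2.2), Lemma A.3 and the bound (1.1) are new.

## 3. Applications

### 3.1. Set-up

We consider three examples, all treated analytically. The two schemes of [18] serve as comparisons. *Norming-apart* normalizes the weights $G_{-j}$ within each sensor and averages the results. *Norming-together* normalizes all the weights at once.

### 3.2. Gamma Example with Many Sensors

Take a Gamma prior and $g_j(x)=x^{k_j}e^{-y_jx}$, with all $k_j,y_j$ in a fixed compact subset of $(0,\infty)$ and $M\ge2$. This is the first example of [18]. The theorem there does not cover it, since $\inf g_j=0$.

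The weight $w_j$ is largest at $\sum_{l\ne j}k_l/\sum_{l\ne j}y_l$, which lies in a fixed compact subset of $(0,\infty)$. On that set the density of $\pi_{j,0}$ is bounded below, and the density of $\pi$ is $O(\sqrt M)$ by Stirling's formula. Hence $\rho_j=O(\sqrt M)$. The ratio $Z_j/\sup g_j$ is also bounded below. For either input, Theorems A.5 and A.6 give
$$d(\hat\pi,\pi)=O(N^{-1/2}M^{-1/4}).$$
The error thus tends to zero as sensors are added, even when $N=1$.

### 3.3. One Good Sensor among Many Poor Ones

Fix $N$ and use direct input. Let $\Theta=\{1,\dots,M\}$, $m=M-1$, $t>0$, $\delta=t/(2N)$ and $\pi\propto(1,t,\dots,t)$. Let $\pi_{j,0}\propto u_j\pi$, where

* $u_1(1)=1$, and $u_1=mt$ elsewhere;
* for $j\ge2$, $u_j(j)=1$, $u_j(1)=\delta$, and $u_j=t\delta$ elsewhere.

This model is realized by $G=(\prod_ju_j)^{-1/m}$, $g_j=u_jG$ and $P\propto\pi/G$. We have $\rho_1=\pi(u_1)\pi(1/u_1)\le2$, so (1.1) gives $d(\hat\pi,\pi)\le82\sqrt{2/N}$ for all $M$ and $t$.

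Call sensor $j\ge2$ *trapped* if all its particles equal $j$. As $t\to0$, the probability of this tends to $(2N/(2N+1))^N>1/2$. Take $m\ge49N$ large, and then $t$ small. With probability at least $1/2$, every sensor $j$ has all its particles in $\{1,j\}$ and at least $m/3$ sensors are trapped. Consider the set $B=\{2,\dots,M\}$, which has $\pi(B)\le mt$.

**Norming-apart and empirical effective sample sizes.** On this event, norming-apart gives $B$ mass at least $m/(3M)\ge1/4$. So does weighting by empirical effective sample size, since every trapped sensor has the largest possible value $N$.

**MBAR.** This estimator maximizes $\prod_{j,i}\mu(\{\theta_j^{(i)}\})/\mu(u_j)$ over measures $\mu$, where $\theta_j^{(i)}$ is particle $i$ of sensor $j$. Scale the maximizer as $\mu=(1,s_2,\dots,s_M)$. On the same event, the likelihood equation for a trapped $j$ gives
$$1=\sum_l\frac{s_ju_l(j)}{\mu(u_l)}\le\frac{s_j}{s_j+\delta}+2mt\,s_j .$$
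Hence $s_j(s_j+\delta)\ge1/(4Nm)$, and $\sum_js_j\ge\frac16\sqrt{m/N}-m\delta\ge1$. So $B$ receives mass at least $1/2$.

**Norming-together.** Multiply $g_2$ by a small constant. This changes no posterior, but moves nearly all the weight to sensor 2, which is trapped with probability above $1/2$.

Testing against $f=2\cdot\mathbf 1_B-1$ shows that each of these four rules has $d\ge1/3$ in a model with $\mathcal E\ge N/2$, however large $N$ is.

### 3.4. Two-Sided Likelihood Bounds

Suppose $\kappa\le g_j\le\kappa^{-1}$ and the input is resampled. Part of the loss in the constant of [18] can already be removed by the argument of [1]. Put
$$\gamma_j(f)=\frac{T_j}{N^2Z}\sum_i(G_{-j}f)(\theta_j^{(i)}).$$
Conditioning on the prior draws shows that $\gamma_j(f)$ has mean $\pi(f)$ and variance at most $2\kappa^{-2M}/N$ when $\|f\|_\infty\le1$. Moreover,
$$\Big|\frac{\gamma_j(f)}{\gamma_j(1)}-\pi(f)\Big|\le|\gamma_j(f)-\pi(f)|+|\gamma_j(1)-1|.$$
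Thus norming-apart admits $C_M^2=1+8\kappa^{-2M}$. Theorem A.6 gains a further factor of order $M$ in the second term, uniformly in $N$. Theorem A.7(b) shows that no more can be gained.

## 4. Discussion

Effective sample sizes add, although they cannot be reliably estimated. In particular, a poor sensor never weakens the guarantee (1.1). This is special to the second moment of the weights. A lower moment suffices for importance sampling from one given proposal [4, 9], but by Theorem A.7(c) it does not suffice when one must choose between two.

The method has costs. It uses $M^2N$ likelihood evaluations, the same order as the schemes of [18], but a direct implementation of anchoring takes $O((MN)^3)$ arithmetic operations. Our numerical constants are large and have not been optimized. With few sensors of similar quality, the bound for norming-apart in Section 3.4 is numerically smaller.

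Markov chain input is covered only indirectly. If the law of the input is within total variation $\eta$ of direct input, the bound on $d^2$ grows by at most $4\eta$. We have no sharp result for unthinned chains.

## Appendix A. Theory

We use the notation of Section 2.2, with $c/0=\infty$ for $c>0$.

**Lemma A.1.**

(a) *If $1\ge p_0\ge\dots\ge p_m\ge0$ and $p_{a-1}-p_a\ge c_ap_{a-1}^2$ with $c_a\ge0$, then $p_m\le(1+\sum_ac_a)^{-1}$.*

(b) *If $I$ contains each index independently with probability $p$, then $\mathbb E\min\{1,c/\mathcal E(I)\}\le(c+1)/(p\mathcal E)$.*

*Proof.* (a) If $p_m>0$, sum the inequalities $1/p_a-1/p_{a-1}\ge c_a$.

(b) Since $\varepsilon_a\le1$,
$$1\ge\mathbb E\sum_{a:\varepsilon_a>0}\frac{\varepsilon_a\mathbf 1_{\{a\in I\}}}{\varepsilon_a+\mathcal E(I\setminus\{a\})}\ge p\,\mathcal E\;\mathbb E\frac1{1+\mathcal E(I)}.$$
Now use $\min\{1,c/x\}\le(c+1)/(1+x)$. ∎

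**Lemma A.2 (coalescence).** *Start two runs along a fixed list $I$, sharing their particles and uniforms, from independent draws of $\pi$. The probability that they accept no common index is at most $3/\mathcal E(I)$.*

*Proof.* Number the list $1,\dots,m$. Let $D_a$ be the event of no common acceptance in the first $a$ steps, and put $p_a=\mathbb P(D_a)$. The states $Y,Y'$ before step $a$ both have law $\pi$. Put $R(y)=\max\{w_a(Y),w_a(Y'),w_a(y)\}$. Then
$$p_{a-1}-p_a=\mathbb E\Big[\mathbf 1_{D_{a-1}}\int\frac{\pi(dy)}{R(y)}\Big],\qquad\mathbb E\,\pi(R)\le3\rho_a.$$
Cauchy–Schwarz gives $p_{a-1}-p_a\ge\varepsilon_ap_{a-1}^2/3$. Apply Lemma A.1(a). ∎

The next lemma is the main estimate. It controls any number of starting points at once, without a union bound over them.

**Lemma A.3 (escape).** *Fix a list $I$, and let $\Phi(x,\cdot)$ be the law, given the particles, of the endpoint of a run from $x$ along $I$. Let $\nu=\sum_b\nu_b\delta_{z_b}$ be a random finite sum with $z_b\in\Theta_+$, $\nu_b\ge0$ and $\mathbb E\nu\le\pi$. Let $A\subset\Theta_+$ be a random set with jointly measurable indicator. Suppose that $((\nu_b,z_b)_b,A)$ is independent of the particles in $I$. Then, outside an event of probability at most*
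$$144/\mathcal E(I)+13\,\mathbb E\pi(A^c),$$
*we have $\Phi(z_b,A)>2\nu_b$ for every $b$ with $\nu_b<1/8$.*

*Proof.* Number the list $1,\dots,m$. Let $\mathcal F_a$ be generated by $(\nu_b,z_b)_b$, $A$ and $\theta_1,\dots,\theta_a$. Let $\mu_a$ be the image of $\nu$ under the first $a$ steps, with only the uniforms averaged out. Invariance gives $\mathbb E\mu_a\le\pi$. Hence $H_a=\mu_{a-1}(w_a)$ satisfies $\mathbb EH_a\le\rho_a$. Put
$$W_a=w_a(\theta_a),\qquad\zeta_a=\frac{W_a}{W_a+H_a+\rho_a}\in[0,1),$$
with $\zeta_a=0$ if $\rho_a=\infty$. For $\rho_a<\infty$ and any nonnegative function $\varphi$ determined by $\mathcal F_{a-1}$,
$$\mathbb E[\zeta_a\varphi(\theta_a)\mid\mathcal F_{a-1}]=\int\frac{\varphi(y)\,\pi(dy)}{w_a(y)+H_a+\rho_a}.\tag{A.1}$$

*Step 1: the sum of the $\zeta_a$ is large.* Let $V_a=\prod_{k\le a}(1-\zeta_k/24)$ and $\psi_a=\mathbb EV_a$. If $\rho_a<\infty$, then (A.1) and Cauchy–Schwarz give
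$$\psi_{a-1}^2\le\mathbb E[V_{a-1}\zeta_a]\;\mathbb E[V_{a-1}(H_a+2\rho_a)]\le72\rho_a(\psi_{a-1}-\psi_a).$$
Lemma A.1(a) yields $\psi_m\le72/\mathcal E(I)$. If $\sum_a\zeta_a<12$, then $V_m>1/2$. Therefore
$$\mathbb P\Big(\sum_a\zeta_a<12\Big)\le144/\mathcal E(I).\tag{A.2}$$

*Step 2: enough of this sum comes from particles that lead to $A$.* Let $h_a(y)$ be the probability, given $\mathcal F_m$, that a run from $y$ along $a+1,\dots,m$ ends in $A$. Call $a$ *safe* if $\theta_a\in\Theta_+$ and $h_a(\theta_a)\ge1/2$.

Put $\varphi_a(y)=\mathbb P(h_a(y)<1/2\mid\mathcal F_0)$. Invariance and Markov's inequality give $\pi(\varphi_a)\le2\pi(A^c)$. Given $\mathcal F_0$, the function $h_a$ is independent of $\theta_1,\dots,\theta_a$. By (A.1),
$$\mathbb E[\zeta_a\mathbf 1_{\{a\text{ not safe}\}}\mid\mathcal F_{a-1}]\le\frac{2\pi(A^c)}{H_a+\rho_a}\le4\pi(A^c)\,\mathbb E[\zeta_a\mid\mathcal F_{a-1}].$$
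The last step uses Jensen's inequality in the form $\mathbb E[\zeta_a\mid\mathcal F_{a-1}]\ge1/(H_a+2\rho_a)$.

Let $\chi_a=\mathbf 1\{\sum_{k<a}\zeta_k<12\}$. It is $\mathcal F_{a-1}$-measurable, and $\sum_a\chi_a\zeta_a\le13$. Multiplying the last display by $\chi_a$ and summing gives
$$\mathbb E\sum_{a\text{ not safe}}\chi_a\zeta_a\le52\,\mathbb E\pi(A^c).$$
This sum exceeds $4$ with probability at most $13\,\mathbb E\pi(A^c)$. Outside the event in (A.2) we have $\sum_a\chi_a\zeta_a\ge12$. So, outside an event of the stated probability,
$$\sum_{a\text{ safe}}\zeta_a\ge8.\tag{A.3}$$

*Step 3: (A.3) implies the conclusion for every $b$.* Condition on $\mathcal F_m$, and first let $0<\nu_b<1/8$. Let $\sigma_a$ be the law of the run from $z_b$ after $a$ steps, restricted to the event that no safe index has been accepted. Let $s_a$ be its total mass. Then $\nu_b\sigma_{a-1}\le\mu_{a-1}$, so $\sigma_{a-1}(w_a)\le H_a/\nu_b$. At a safe index, Cauchy–Schwarz gives
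$$s_{a-1}-s_a=\int\frac{W_a\,\sigma_{a-1}(dx)}{\max\{W_a,w_a(x)\}}\ge\frac{W_as_{a-1}^2}{W_a+H_a/\nu_b}\ge\nu_b\zeta_as_{a-1}^2.$$
By Lemma A.1(a) and (A.3), $s_m\le1/(1+8\nu_b)$. The Markov property at the first safe acceptance now gives
$$\Phi(z_b,A)\ge\frac{1-s_m}2\ge\frac{4\nu_b}{1+8\nu_b}>2\nu_b.$$
Now let $\nu_b=0$. A safe index exists, and it is accepted with positive probability from every state. Hence $\Phi(z_b,A)>0$. ∎

**Lemma A.4 (averaging).** *Run through a fixed set $I$ in uniformly random order, starting from an independent $Y_0\sim\pi$. Let $\tilde\pi$ be the average (2.3). Then $\mathbb E\tilde\pi=\pi$ and $d(\tilde\pi,\pi)^2\le\min\{1,24/\mathcal E(I)\}$.*

*Proof.* Given the order $a_1,\dots,a_m$, every $Y_k$ has law $\pi$. This gives the mean and the bound $1$.

Assume $S=\mathcal E(I)>0$. Let $\|f\|_\infty\le1$ and $\bar f=f-\pi(f)$, and define
$$F_k=\varepsilon_{a_k}\big(f(Y_{k-1})-f(Y_k)\big)\max\{w_{a_k}(Y_{k-1}),w_{a_k}(Y_k)\}.$$
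By (2.1),
$$\mathbb E[F_k^2\mid a_k=a]\le4\varepsilon_a^2\iint\max\{w_a(x),w_a(y)\}\,\pi(dx)\pi(dy)\le8\varepsilon_a.$$
Again by (2.1), the mean of $F_k$ given $a_1,\dots,a_{k-1}$ and $Y_0,\dots,Y_{k-1}$ is $r_k\bar f(Y_{k-1})$, where $r_k$ is the average of $\varepsilon_{a_k},\dots,\varepsilon_{a_m}$. Orthogonality of martingale differences gives
$$\Big\|\sum_kF_k-\sum_kr_k\bar f(Y_{k-1})\Big\|_2\le\sqrt{8S}.$$

The variable $r_k$ is the mean of $m-k+1$ values sampled without replacement from a population with mean $S/m$ and variance at most $S/m$. It is independent of $Y_{k-1}$, and $\pi(\bar f^2)\le1$. Hence
$$\sum_k\big\|(r_k-S/m)\bar f(Y_{k-1})\big\|_2\le\sum_k\sqrt{\frac{S}{m(m-k+1)}}\le2\sqrt S.$$
Combining the two estimates,
$$\Big\|\frac Sm\sum_k\bar f(Y_{k-1})-\sum_kF_k\Big\|_2\le(2+\sqrt8)\sqrt S.$$

By reversibility, reversing both the order and the path preserves their joint law. It also changes the sign of $\sum_kF_k$. So the same bound holds for $\frac Sm\sum_k\bar f(Y_k)+\sum_kF_k$. Adding the two gives $2S\|\tilde\pi(\bar f)\|_2\le2(2+\sqrt8)\sqrt S$, and $(2+\sqrt8)^2<24$. ∎

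**Theorem A.5 (effective sample sizes add).** *For independent particles as in Section 2.2,*
$$d(\hat\pi,\pi)\le\frac{82}{\sqrt{\mathcal E}},\qquad\sup_{\|f\|_\infty\le1}|\mathbb E\hat\pi(f)-\pi(f)|\le\frac{3344}{\mathcal E}.$$
*In particular, for direct input from any model and for all $M,N\ge1$,*
$$d(\pi^N,\pi)^2\le\frac1N\Big(1+\frac{82^2}{\sum_j\rho_j^{-1}}\Big).$$

*Proof.* We show that the anchor coincides, with high probability, with an exact draw from $\pi$. Condition on the four lists, and write $i'=3-i$.

Let $X_1,X_2\sim\pi$ be independent of each other and of everything else. Let $S_i$ be the endpoint of the frozen run from $X_i$ along $J_i$, and let $b_i=\ell_i(X_i)$. Then $S_i\sim\pi$, and $S_i=\theta_{b_i}$ if $b_i\ne\partial$. Put $A_i=\{\ell_i=b_i\}$ if $b_i\ne\partial$, and $A_i=\varnothing$ otherwise.

Two frozen runs that accept a common index agree from then on. Lemma A.2 therefore gives
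$$\mathbb E\pi(A_i^c)\le3/\mathcal E(J_i).$$

The three objects $S_{i'}$, $\Phi_i$ and $A_i$ are independent. By invariance, $\mathbb E\Phi_i(S_{i'},A_i^c)=\mathbb E\pi(A_i^c)$. Thus, except with probability at most $24/\mathcal E(J_i)$,
$$\Phi_i(S_{i'},A_i)>7/8.\tag{A.4}$$

Next consider
$$\nu^i=\sum_{b\in J_i^+}K_i(S_{i'},b)\,\delta_{\theta_b}.$$
It is dominated by the conditional law of the endpoint of a run from $S_{i'}$ along $I_i$ and then $J_i$. That endpoint has unconditional law $\pi$, so $\mathbb E\nu^i\le\pi$. Neither $\nu^i$ nor $A_{i'}$ involves the particles in $I_{i'}$. By Lemma A.3, except with probability at most $144/\mathcal E(I_{i'})+39/\mathcal E(J_{i'})$,
$$\Phi_{i'}(\theta_b,A_{i'})>2K_i(S_{i'},b)\quad\text{for all }b\in J_i^+\text{ with }K_i(S_{i'},b)<1/8.\tag{A.5}$$

Let $\Omega$ be the event that (A.4) and (A.5) hold for both values of $i$. Averaging over the lists with Lemma A.1(b),
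$$\mathbb P(\Omega^c)\le\sum_{i=1}^2\mathbb E\Big[\min\Big\{1,\frac{144}{\mathcal E(I_i)}\Big\}+\min\Big\{1,\frac{63}{\mathcal E(J_i)}\Big\}\Big]\le\frac{8(145+64)}{\mathcal E}=\frac{1672}{\mathcal E}.$$

On $\Omega$, (A.4) shows that $b_1,b_2\ne\partial$ and that $K_i(\theta_{b_{i'}},b_i)>7/8$. Every other entry $K_i(\theta_{b_{i'}},b)$ is then below $1/8$, and (A.5) becomes
$$K_{i'}(\theta_b,b_{i'})>2K_i(\theta_{b_{i'}},b)\qquad(b\in J_i^+\setminus\{b_i\}).\tag{A.6}$$
These inequalities identify the anchor.

* The index $c=b_2$ satisfies (2.2) at $b=b_1$, because $1<2\cdot\frac78$. It satisfies (2.2) at every other $b$ by (A.6) with $i=1$.
* Every $c\ne b_2$ violates (2.2) at $b=b_1$, by (A.6) with $i=2$.

So on $\Omega$ the unique anchor is $b_2$, and the final run starts at $S_2$.

Let $\tilde\pi$ be the average obtained by always starting the final run at $S_2$, with the same order and uniforms. Then $\hat\pi=\tilde\pi$ on $\Omega$. Given the lists, $S_2$ has law $\pi$ and is independent of the particles in $I_1\cup J_1\cup I_2$. Lemma A.4 and Lemma A.1(b) with $p=3/4$ give $\mathbb E\tilde\pi=\pi$ and $d(\tilde\pi,\pi)^2\le34/\mathcal E$. The bias of $\hat\pi$ is therefore at most $2\,\mathbb P(\Omega^c)$, and
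$$d(\hat\pi,\pi)^2\le\frac{34+4\cdot1672}{\mathcal E}\le\frac{82^2}{\mathcal E}.$$
The final resampling is conditionally unbiased and adds variance at most $1/N$. ∎

**Theorem A.6 (resampled input).** *Suppose $g_j\le\bar g_j<\infty$, and put $Q=N\sum_jZ_j/(\bar g_j\rho_j)$. After thinning, $d(\hat\pi,\pi)\le340/\sqrt Q$. In particular, if $\kappa\le g_j\le\kappa^{-1}=\bar g_j$, then*
$$d(\hat\pi,\pi)\le\frac{340\,\kappa^{-M}}{\sqrt{MN}},\qquad d(\pi^N,\pi)\le\frac{1+340\,\kappa^{-M}/\sqrt M}{\sqrt N}.$$

*Proof.* Fix sensor $j$, with prior draws $\xi_1,\dots,\xi_N$. Given these draws, take independent Poisson processes of rates $\lambda_j(\xi_i)$. The first $N$ points of their superposition, with their labels, have the law of the times and ancestor labels in the thinning step. We may therefore realize that step in this way. If $T_j=0$, set $\tau_j=1$.

Consider the record of times and labels up to $\tau_j$, and let $n_i$ be the number of occurrences of label $i$ in it. Given the draws, the record has density
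$$\prod_i\lambda_j(\xi_i)^{n_i}e^{-\tau_j\lambda_j(\xi_i)}$$
with respect to Lebesgue and counting measure. By Bayes' rule, the $\xi_i$ are independent given the record. Those with $n_i=1$ have law $q\propto e^{-\tau_j\lambda_j}\pi_{j,0}$.

Thus Theorem A.5 applies, conditionally on all the records, with the weights (2.4). Since $q\ge e^{-1/3}\pi_{j,0}$, each kept particle has $\varepsilon_a\ge e^{-1/3}/\rho_j$.

It remains to count the kept particles. Let $k_i$ be the number of points of process $i$ in $[0,1]$. The number of these points that come after $t_N$ is $(\sum_ik_i-N)_+\le\sum_i(k_i-1)_+$. So sensor $j$ keeps at least $\sum_i\eta_{j,i}$ particles, where
$$\eta_{j,i}=\mathbf 1_{\{k_i=1\}}-(k_i-1)_+.$$
These variables are independent over $(j,i)$. With $\lambda=\lambda_j(\xi_i)\le1/3$,
$$\mathbb E[\eta_{j,i}\mid\xi_i]=\lambda e^{-\lambda}-(\lambda-1+e^{-\lambda})\ge\frac\lambda2,\qquad\mathbb E[\eta_{j,i}^2\mid\xi_i]\le\lambda+\lambda^2\le\frac{4\lambda}3.$$
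Hence $\sum_{j,i}\eta_{j,i}/\rho_j$ has mean at least $Q/6$ and variance at most $4Q/9$. By Chebyshev's inequality it is below $Q/12$ with probability at most $64/Q$. Otherwise the kept particles have $\mathcal E\ge e^{-1/3}Q/12\ge Q/17$. Since $\mathcal E$ is a function of the records,
$$d(\hat\pi,\pi)^2\le\mathbb E\min\{4,82^2/\mathcal E\}\le\frac{17\cdot82^2+256}{Q}\le\frac{340^2}Q.$$

Under the two-sided bound, $Z_j/\bar g_j\ge\kappa^2$ and $\rho_j\le\sup w_j\le\kappa^{-2(M-1)}$. Thus $Q\ge MN\kappa^{2M}$. ∎

For the lower bounds, a *rule* is any randomized map from the likelihood functions and the input to a probability measure. As in Kong et al. [14], the unknown is the underlying measure, here the prior.

**Theorem A.7 (optimality).** *Fix $N\ge1$, $M\ge2$ and a rule with output $\mu$.*

(a) *For direct input and any $r_1,\dots,r_M\in[1,\infty)$, some model with $\rho_j=r_j$ has*
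$$d(\mu,\pi)^2\ge\tfrac1{16}\min\{1,1/\mathcal E\}.$$
*This holds even if the rule is told every $Z_j$ and $\rho_j$.*

(b) *For resampled input and any $\kappa\in(0,1]$, some model with $\kappa\le g_j\le\kappa^{-1}$ has*
$$d(\mu,\pi)^2\ge\tfrac1{36}\min\{1,\kappa^{-2M}/(MN)\}.$$

(c) *For direct input, $M=2$ and any $s\in(0,1)$, some model satisfies $\min_j\pi_{j,0}(w_j^{1+s})\le2$ and $\pi\le2(\pi_{1,0}+\pi_{2,0})$, and yet has $d(\mu,\pi)\ge1/2$.*

*Proof.* We use Le Cam's two-point method [15, 23]. Suppose two priors give values of $\pi(f)$ that differ by $2\Delta$. Let their input densities $p_\pm$ have affinity $\alpha=\int\sqrt{p_+p_-}$. The two squared errors of any estimate sum to at least $2\Delta^2$. So one of the two mean square errors is at least
$$\Delta^2\int\min\{p_+,p_-\}\ge\Delta^2\alpha^2/2.\tag{A.7}$$

(a) Let $\Theta=\{-1,1,z_1,\dots,z_M\}$, and let $g_j$ be the indicator of $\{-1,1,z_j\}$. Let $\pi_\pm$ be the laws on $\{-1,1\}$ with means $\pm\Delta$, where $\Delta^2=\frac12\min\{1,1/\mathcal E\}$. Take
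$$P_\pm\propto\pi_\pm+\sum_j(r_j-1)\delta_{z_j}.$$
The posteriors are $\pi_\pm$. Both models have $\rho_j=r_j$ and the same $Z_j$. One particle from sensor $j$ has affinity $1-(1-\sqrt{1-\Delta^2})/r_j\ge1-\Delta^2/r_j$. Hence $\alpha\ge1-\Delta^2\mathcal E\ge1/2$. Apply (A.7) with $f(\pm1)=\pm1$ and $f(z_j)=0$.

(b) Let $\Theta=\{-1,1\}$, $g_j(x)=\kappa^{-x}$ and $f(x)=x$. Write $h=\min\{1,\kappa^{-2M}/(MN)\}$, and choose $u>0$ with $\sinh^2u=h/8$. Give the point $1$ prior odds $o_\pm=\kappa^{2M}e^{\pm2u}$. Then $\Delta^2=\tanh^2u\ge h/9$. The squared affinity of the two priors is
$$1-\frac{(\sqrt{o_+}-\sqrt{o_-})^2}{(1+o_+)(1+o_-)}\ge1-\frac{\kappa^{2M}h}2.$$
The input is a randomized function of $MN$ prior draws, so $\alpha^2\ge1/2$. Apply (A.7).

(c) Let $\Theta=\{1,2\}$, with $g_j(j)=1$ and $g_j=\delta<1$ at the other point. Then $\pi=P$. Take $P\propto(1,\delta^s)$ or $P\propto(\delta^s,1)$. In the first case $w_1\le1/g_1$, so
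$$\pi_{1,0}(w_1^{1+s})=\pi(w_1^s)\le2.$$
The second case is symmetric. In both cases $\pi_{j,0}(\{j\})\ge1/(1+\delta^{1-s})\ge1/2$ for $j=1,2$, which gives the stated domination. As $\delta\to0$, these probabilities tend to one. Thus $\alpha\to1$, and $\Delta\to1$ for $f=(1,-1)$. Apply (A.7) with $\delta$ small. ∎

Part (c) also shows that $\mathcal E$ in Theorem A.5 cannot be replaced by the effective sample size of the mixture of the local posteriors, which is attainable when the normalizing constants are known.

## Appendix B. Pseudo-code

**Algorithm B.1. Relay Cross-Pollination**

1. **Input.** Obtain the particles $\theta_a$ and evaluate every likelihood at every particle. For resampled input, first apply Algorithm B.2.
2. **Split.** Assign the indices at random to $I_1,J_1,I_2,J_2$. Draw and freeze $U_a$ for $a\in J_1\cup J_2$.
3. **Label.** Compute $\ell_1(x)$ and $\ell_2(x)$ for every particle $x\in\Theta_+$.
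4. **Propagate.** For $i=1,2$ and each $c\in J_{3-i}^+$:
   - set $\mu=\delta_{\theta_c}$;
   - for each $a\in I_i$ in turn, move the fraction $\min\{1,v_a(\theta_a)/v_a(y)\}$ of each atom $y$ of $\mu$ to $\theta_a$;
   - set $K_i(\theta_c,b)=\mu(\ell_i=b)$ for $b\in J_i^+$.
5. **Anchor.** Find the unique $c$ satisfying (2.2). If there is no unique such $c$, choose any $\hat\pi$ and go to step 7.
6. **Pool.** Run from $\theta_c$ through $I_1\cup J_1\cup I_2$ in random order with fresh uniforms, and form (2.3).
7. **Resample.** Draw $N$ particles from $\hat\pi$ to form $\pi^N$.

**Algorithm B.2. Thinning of Resampled Input** (for each sensor $j$ with $T_j>0$)

1. Put the particles in random order and attach times with exponential gaps of rate $T_j/(3\bar g_j)$.
2. Set $\tau_j=\min\{1,t_N\}$ and discard the particles with later times.
3. Among the rest, keep those whose ancestor label occurs once, with the weights (2.4).

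## References

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart, *Importance sampling: intrinsic dimension and computational cost*, Statist. Sci. 32 (2017).

[2] C. Andrieu, A. Lee, S. Power, and A. Q. Wang, *Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC*, Ann. Statist. 50 (2022).

[3] E. Ben Gal, *Finite-sample lower bounds for estimating the relative variance in importance sampling*, arXiv:2612.08027.

[4] A. Block and A. Shetty, *Partition function estimation under bounded f-divergence*, arXiv:2602.23535.

[5] M. Box, *Importance sampling methods for Bayesian inference with partitioned data*, arXiv:2210.06620.

[6] S. Chatterjee and P. Diaconis, *The sample size required in importance sampling*, Ann. Appl. Probab. 28 (2018).

[7] R. S. Y. Chan, M. Pollock, A. M. Johansen, and G. O. Roberts, *Divide-and-conquer fusion*, J. Mach. Learn. Res. 24 (2023).

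[8] J. N. Corcoran and R. L. Tweedie, *Perfect sampling from independent Metropolis–Hastings chains*, J. Statist. Plann. Inference 104 (2002).

[9] G. Deligiannidis, P. E. Jacob, E. M. Khribch, and G. Wang, *On importance sampling and independent Metropolis–Hastings with an unbounded weight function*, arXiv:2411.09514.

[10] V. Elvira, L. Martino, D. Luengo, and M. F. Bugallo, *Generalized multiple importance sampling*, Statist. Sci. 34 (2019).

[11] R. D. Gill, Y. Vardi, and J. A. Wellner, *Large sample theory of empirical distributions in biased sampling models*, Ann. Statist. 16 (1988).

[12] R. Gramacy, R. Samworth, and R. King, *Importance tempering*, Stat. Comput. 20 (2010).

[13] L. F. James, A. Lijoi, and I. Prünster, *Posterior analysis for normalized random measures with independent increments*, Scand. J. Stat. 36 (2009).

[14] A. Kong, P. McCullagh, X.-L. Meng, D. Nicolae, and Z. Tan, *A theory of statistical models for Monte Carlo integration*, J. R. Stat. Soc. Ser. B 65 (2003).

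[15] L. Le Cam, *Convergence of estimates under dimensionality restrictions*, Ann. Statist. 1 (1973).

[16] T. J. Lyons and W. Zheng, *A crossing estimate for the canonical process on a Dirichlet space and a tightness result*, Astérisque 157–158 (1988).

[17] G. Micaletto, *Finite-sample bounds for estimating normalizing constants by classification*, arXiv:2610.17403.

[18] C. Miller, M. D. Schneider, J. N. Corcoran, and J. Bernstein, *Bayesian fusion of data partitioned particle estimates*, arXiv:2010.13921.

[19] A. Owen and Y. Zhou, *Safe and effective importance sampling*, J. Amer. Statist. Assoc. 95 (2000).

[20] J. G. Propp and D. B. Wilson, *Exact sampling with coupled Markov chains and applications to statistical mechanics*, Random Structures Algorithms 9 (1996).

[21] M. R. Shirts and J. D. Chodera, *Statistically optimal analysis of samples from multiple equilibrium states*, J. Chem. Phys. 129 (2008).

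[22] L. Tierney, *Markov chains for exploring posterior distributions*, Ann. Statist. 22 (1994).

[23] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[24] Y. Vardi, *Empirical distributions in selection bias models*, Ann. Statist. 13 (1985).

[25] E. Veach and L. J. Guibas, *Optimally combining sampling techniques for Monte Carlo rendering*, Proc. SIGGRAPH (1995).
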